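# The Price of Convex Regularization in Sample Average Approximation Under Low-Rankness

Claude

*Autonomous unpublished manuscript*

## Abstract

A stochastic program over $p$-by-$p$ matrices with a rank-$s$ solution can be solved from far fewer than $p^2$ samples by adding a concave penalty to the sample average approximation (SAA). We ask when the concavity is needed. For smooth convex costs with sub-exponential values, let $\kappa$ be the ratio of curvature to noise level. We show that, up to logarithms, the best convex penalty reaches accuracy $\epsilon$, in units of the noise level, with

$$\min\{p^2,\ \max\{sp,\ (\kappa s^2p)^{2/3}\}\}\cdot\epsilon^{-2}$$

samples. A trace constraint with a ridge term of order $1/n$ attains this bound. No convex penalty fixed in advance does better, and neither does a convex spectral penalty chosen after seeing the data. The worst-case benefit of nonconvex regularization therefore begins at $\kappa\asymp\sqrt{p/s}$. If only the trace of the solution is bounded, the same formula gives the minimax sample complexity over all methods.

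## 1. Introduction

Let $Z$ be a random vector, $f(X,Z)$ a measurable cost, and $\mathcal S_p$ the cone of $p$-by-$p$ positive semidefinite matrices. Consider the stochastic program

$$X^*\in\arg\min\{F(X):=\mathbb E f(X,Z):\ X\in\mathcal S_p\},$$

and write $\operatorname{gap}(X)=F(X)-F(X^*)$. For $R>0$ and an integer $1\le s\le p/2$, put

$$\mathcal B=\{X:0\preceq X\preceq RI\},\qquad \mathcal X=\{X\in\mathcal B:\operatorname{tr}X\le sR\}.$$

We use the following low-rankness assumption and its convex relaxation.

**Assumption 1.** $X^*\in\mathcal B$ and $\operatorname{rk}(X^*)\le s$.

**Assumption 1′.** $X^*\in\mathcal X$.

Given i.i.d. samples $Z_1,\dots,Z_n$, the SAA minimizes $F_n(X)=n^{-1}\sum_i f(X,Z_i)$. Its classical guarantee requires about $p^2/\epsilon^2$ samples [13].

Liu, Hernandez and Lee [10] add the minimax concave penalty (MCP), $P_\lambda(x)=\int_0^x a^{-1}(a\lambda-t)_+\,dt$, on each eigenvalue. They descend to a stationary point from the solution of a nuclear-norm-penalized SAA. With curvature $\kappa$, and with $R$ and the noise level equal to one, their guarantee requires $\tilde O(\kappa^{3/2}s^2p/\epsilon^3)$ samples.

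Their method thus has a convex stage followed by a nonconvex one. *Could a well-chosen convex stage have done the whole job?* For smooth convex costs, the answer depends on the curvature. The table lists the worst-case sample complexity under Assumption 1, omitting logarithms and the factor $\epsilon^{-2}$.

| Curvature | Best convex penalty | Best method |
|---|---|---|
| $1\le\kappa\le\sqrt{p/s}$ | $sp$ | $sp$ |
| $\sqrt{p/s}\le\kappa\le p^2/s^2$ | $(\kappa s^2p)^{2/3}$ | $sp$ |
| $\kappa\ge p^2/s^2$ | $p^2$ | $sp$ |

Our contribution is the dependence on $\kappa$ in the middle column. The last column is a benchmark obtained from standard covering and testing arguments.

Among upper bounds, the closest besides [10] are those of Liu and Tong [11] and of Carmon, Livni and Yehudayoff [5]. The first analyzes Tikhonov-regularized SAA in terms of the variance of the gradient. Combined with our Proposition 5, its Euclidean version gives $\kappa sp/\epsilon^2$. The second analyzes unregularized SAA and contains a term proportional to the ambient dimension $p^2$, which is unavoidable in general [7]. For $s=1$ and $\kappa=\sqrt p$, the bounds from [10] and [11] are $p^{7/4}/\epsilon^3$ and $p^{3/2}/\epsilon^2$, whereas ours is $\tilde O(p/\epsilon^2)$.

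Lower bounds for classes of penalties are known in regression [1, 6, 15, 18]. To our knowledge, neither the two-thirds law nor the threshold $\sqrt{p/s}$ has appeared before.

Section 2 states the results, Section 3 explains the arguments, and Section 4 concludes. Complete proofs are in the appendix.

### 1.1 Notations

The Frobenius, operator and nuclear norms are $\|\cdot\|$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$. The space of symmetric matrices is $\mathbb S^p$, and $\Pi_V$ is Euclidean projection onto $V$. The letters $c,C$ denote positive universal constants that may change between occurrences. A tilde, as in $\tilde O$, hides powers of logarithms of the parameters. We set $\Lambda=\ln(2n)$, and $\sigma_1,\dots,\sigma_n$ are independent uniform signs.

## 2. Sample complexity of convex regularization under low-rankness

### 2.1 Assumptions

**Assumption 2.** For almost every $z$, the function $f(\cdot,z)$ is convex on $\mathbb S^p$ and $L$-smooth, meaning that its gradient is $L$-Lipschitz in the Frobenius norm.

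**Assumption 3.** For every $X\in\mathcal B$, $\ \mathbb E\exp(|f(X,Z)-F(X)|/K)\le2$.

**Remark 1.** Assumption 3 is the tail condition of [10]. It concerns function values, one point at a time. The curvature condition of [10] is stated through partial derivatives with respect to singular values, and Assumption 2 replaces it by the usual coordinate-free condition. We assume convexity throughout, whereas [10] uses it only to make the initializer computable. We do not need the Lipschitz assumption of [10].

Set $\kappa=LR^2/K$, increasing $L$ if necessary so that $\kappa\ge1$. Define

$$m=\min\{p^2,\ \max\{sp,\ (\kappa s^2p)^{2/3}\}\}.$$

### 2.2 Convex penalties

**Definition.** A *convex penalty* is a proper convex function $\Phi:\mathbb S^p\to\mathbb R\cup\{+\infty\}$ that is infinite outside $\mathcal S_p$. It is *spectral* if $\Phi(OXO^\top)=\Phi(X)$ for all orthogonal $O$. The corresponding regularized SAA minimizes $F_n+\Phi$.

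Tuning parameters and constraints are absorbed into $\Phi$. Spectral examples include the nuclear norm, Schatten norms, negative matrix entropy and the log-determinant barrier. Our upper bound uses

$$\hat X=\arg\min_{X\in\mathcal X}\Big\{F_n(X)+\frac{32L}{n}\|X\|^2\Big\}.\tag{1}$$

### 2.3 Main results

**Theorem 1.** Let Assumptions 1′, 2 and 3 hold, with $\kappa\le p^2/s^2$ and $n\ge m$. Then

$$\mathbb E\min\{\operatorname{gap}(\hat X),K\}\le CK\Lambda^{3/2}\sqrt{m/n}.$$

*Proof.* See Section A.1.

**Theorem 2.** There is a universal $c>0$ such that the following statements hold for every $n\ge1$, with $\epsilon_n=cK\min\{1,\sqrt{m/n}\}$.

(a) For every convex penalty $\Phi$, some problem satisfying Assumptions 1–3 has this property: with probability at least $1/4$, no minimizer of $F_n+\Phi$ has gap at most $\epsilon_n$.

(b) A single problem satisfying Assumptions 1–3 has this property: with probability at least $1/4$, simultaneously for all convex spectral penalties $\Phi$, no minimizer of $F_n+\Phi$ has gap at most $\epsilon_n$.

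(c) For every estimator, even one that knows $f$, some problem satisfying Assumptions 1′, 2 and 3 makes its gap exceed $\epsilon_n$ with probability at least $1/4$. Under Assumption 1, the same holds with $sp$ in place of $m$.

*Proof.* See Section A.2.

**Remark 2.**

1. In (a), $\Phi$ may depend on $n,p,s,K,L,R$ and needs no symmetry.
2. In (b), $\Phi$ may also depend on the sample and on the true distribution, so cross-validation and oracle tuning are covered.
3. Some restriction on $\Phi$ is necessary, because the indicator function of $\{X^*\}$ is a convex penalty.

The benchmark below follows the thresholding and covering argument of [10], with a different choice of $\lambda$.

**Proposition 3.** Let Assumptions 2 and 3 hold, and put $v=p\ln(2\kappa n)/n$. For a suitable universal $C_1$, each of the following holds with probability at least $0.9$.

(a) Under Assumption 1, if $sv\le c$, $a=1/(2L)$ and $a\lambda^2/2=C_1K\sqrt{v/s}$, then every global minimizer over $\mathcal B$ of the MCP-regularized SAA has gap at most $CK\sqrt{sv}$.

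(b) Under Assumption 1′, if $pv\le1$, then every minimizer of $F_n$ over $\mathcal B$ has gap at most $CK\sqrt{pv}$.

*Proof.* See Section A.3.

**Corollary 4.** Under Assumptions 1–3, require a gap of at most $\epsilon\le cK$ with probability $4/5$. The sample complexity of the best convex penalty is $\tilde\Theta(mK^2/\epsilon^2)$. Up to logarithms, it exceeds that of the best method by the factor

$$\min\{p/s,\ \max\{1,\ (\kappa^2s/p)^{1/3}\}\}.$$

If Assumption 1 is replaced by Assumption 1′, the minimax sample complexity over all methods is $\tilde\Theta(mK^2/\epsilon^2)$.

*Proof.* The convex upper bound follows from Theorem 1 and Markov's inequality when $\kappa\le p^2/s^2$, and from Proposition 3(b) otherwise. Proposition 3(a) gives the nonconvex upper bound. Theorem 2 gives all the lower bounds. The displayed factor is $m/(sp)$. ∎

**Remark 3.** To reach confidence $1-\delta$, solve (1) on $O(\ln(2/\delta))$ independent batches and select the best solution on a fresh sample. By Bernstein's inequality, $O(K^2\epsilon^{-2}\ln(2/\delta))$ fresh samples suffice.

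## 3. Proof Overview and Techniques

### 3.1 General ideas

Noise in a smooth cost cannot have a large gradient in many directions while its values stay small everywhere. We show that the $k$th eigenvalue of the gradient covariance is $O((p+\kappa\sqrt k)/k)$ for $k\ge sp$, when $K=R=1$.

The first $k$ eigendirections can be treated as $k$ free parameters. The trace constraint controls the others at a cost of $s^2p$ times their largest variance. The total is

$$k+s^2p\cdot\frac{p+\kappa\sqrt k}{k}.$$

Minimizing over $k$, and capping at the ambient dimension, gives $m$ up to a constant.

The main difficulty is to pay only one unit for each leading direction. Assumption 3 controls the cost, but its linear part can be much larger and be cancelled by the nonlinear remainder.

### 3.2 Proof Roadmap

**Step 1. The covariance spectrum.** We compare costs at the positive and negative parts of a Gaussian perturbation. This keeps the test points in $\mathcal B$, although $X^*$ may lie on its boundary (Proposition 5). The estimate is related to those for Gaussian finite differences with noisy values [2].

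**Step 2. The clipped linear part.** As in [5], we split the cost into a linear part at $X^*$ and a nonnegative Bregman remainder, and we truncate the linear part. After truncation it has complexity $\tilde O(m)$ (Proposition 6).

**Step 3. Very negative sample costs.** We approximate any candidate solution by $O(\sqrt m)$ perceptron-type updates and apply a sample compression argument in the sense of [9]. This bounds what truncation discards (Proposition 7).

**Step 4. The remainder.** We use the stability of regularized minimization [12] and the self-bounding property of smooth nonnegative functions [14]. The movement of the solution is bounded by the generalization error itself, so a ridge term of order $L/n$ suffices.

**Step 5. The lower bounds.** We place linear noise on a ball of dimension about $m$ and use the curvature to stop it from growing outside the ball. A convex penalty that tolerates rank-$s$ matrices also tolerates their averages, and these averages fit the noise.

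## 4. Conclusions

For smooth convex costs, the convex program (1) is minimax optimal up to logarithms whenever $\kappa\le\sqrt{p/s}$. Beyond this threshold, the best convex penalty loses a factor $(\kappa^2s/p)^{1/3}$, until it is no better than the classical SAA. This loss equals the statistical cost of replacing the rank bound by a trace bound.

Theorem 2 is not a computational lower bound, and Proposition 3(a) concerns global minimizers. We leave open whether an efficient method can beat $m$ on rank-$s$ problems, and whether the logarithms in Theorem 1 can be removed.

## Appendix A. Technical proofs

Rescale $X$ by $R$ and $f$ by $K$, so that $R=K=1$ and $L=\kappa$. Every $X\in\mathcal X$ then satisfies $\|X\|^2\le\|X\|_*\le s$. Define

$$\xi(X)=f(X,Z)-F(X),\qquad G=\nabla\xi(X^*),\qquad \ell(X)=\langle G,X-X^*\rangle,$$

$$D(X)=f(X,Z)-f(X^*,Z)-\langle\nabla f(X^*,Z),X-X^*\rangle,\qquad h=\ell+D.$$

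A subscript $i$ means evaluation at $Z=Z_i$. We have

$$f(X,Z)-f(X^*,Z)=\langle\nabla F(X^*),X-X^*\rangle+h(X).\tag{2}$$

In particular, $h(X)-\mathbb Eh(X)=\xi(X)-\xi(X^*)$. For fixed $X\in\mathcal X$, the optimality of $X^*$ and Assumption 3 give

$$0\le\mathbb Eh(X)=\mathbb ED(X)\le\operatorname{gap}(X),\qquad \mathbb Ee^{|h(X)-\mathbb Eh(X)|/2}\le2.\tag{3}$$

Under the hypotheses of Theorem 1,

$$sp\le m\le\min\{p^2,n\},\qquad \kappa s^2p\le m^{3/2},\qquad \kappa s\le m.\tag{4}$$

The last inequality follows from the second and $\sqrt m\le p$. Finally, let $b=2\Lambda+2$, and let $\chi$ be the projection of $\mathbb R$ onto $[-17b,17b]$.

### A.1 Proof of Theorem 1

Let $Y$ minimize the objective in (1) over the convex set $\{X\in\mathcal X:\operatorname{gap}(X)\le1\}$. If $\operatorname{gap}(Y)<1$, then $Y$ is a local minimizer over $\mathcal X$, so $Y=\hat X$. It therefore suffices to bound $\mathcal E=\mathbb E\operatorname{gap}(Y)$.

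Let $Y'$ be defined in the same way after replacing $Z_1$ by an independent copy. In this proof, write $h,\ell,D$ for $h_1(Y),\ell_1(Y),D_1(Y)$, and $h',\ell',D'$ for the values of the same functions at $Y'$. Put $\Gamma=\mathbb E(h'-h)$.

The matrix $Y'$ is independent of $Z_1$ and has the law of $Y$. By (2), the symmetry of the sample, and comparison of $Y$ with $X^*$,

$$\mathcal E=\mathbb E[F_n(Y)-F_n(X^*)]+\Gamma\le32\kappa s/n+\Gamma.\tag{5}$$

Both objectives are $(64\kappa/n)$-strongly convex. Adding their two optimality inequalities and taking expectations gives

$$64\kappa\,\mathbb E\|Y-Y'\|^2\le2\Gamma.$$

Also $\mathbb ED'\le\mathcal E$ by (3). Lemma 8 now yields

$$\mathbb E|D-D'|\le\tfrac18\mathcal E+\tfrac5{32}\Gamma,\qquad \mathbb ED\le\tfrac98\mathcal E+\tfrac5{32}\Gamma.\tag{6}$$

We claim the pointwise inequality

$$h'-h\le\chi(h'-D')-\chi(h-D')+\tfrac18D'+(h'-b)_++(-h-b)_+.\tag{7}$$

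If $h'\le h$, it holds because $\chi$ is 1-Lipschitz. Otherwise, the last two terms cover the part of the interval $[h,h']$ outside $[-b,b]$. Call the remaining part $I$.

- If $D'\le16b$, then $I-D'\subset[-17b,17b]$, so the length of $I$ is at most the increment of $\chi$.
- If $D'>16b$, then the length of $I$ is at most $2b\le D'/8$, and the increment of $\chi$ is nonnegative.

This proves (7).

The increment of $\chi$ in (7) is at most $\chi(\ell')-\chi(\ell)+|D-D'|$. By the symmetry of the sample, Propositions 6 and 7 give

$$\mathbb E[\chi(\ell')-\chi(\ell)]\le C\Lambda^{3/2}\sqrt{m/n},\qquad \mathbb E(-h-b)_+\le\tfrac18\mathbb ED+C\Lambda\sqrt{m/n}.$$

Since $\operatorname{gap}(Y')\le1$, (3) and the inequality $x_+\le2e^{x/2}$ give $\mathbb E(h'-b)_+\le2/n$. Taking expectations in (7) and using (6),

$$\Gamma\le C\Lambda^{3/2}\sqrt{m/n}+\tfrac{25}{64}\mathcal E+\tfrac{45}{256}\Gamma.$$

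Hence $\Gamma\le C\Lambda^{3/2}\sqrt{m/n}+\mathcal E/2$. Substituting this into (5) and using $\kappa s\le m\le n$ completes the proof. ∎

### A.2 Proof of Theorem 2

It suffices to construct problems with smoothness $C_0\kappa$ and tail parameter $C_0$, for a universal $C_0$. Dividing costs and penalties by $C_0$ then changes only the constant in $\epsilon_n$.

**The noise.** Put

$$r=\min\{\lfloor m/p\rfloor,\lfloor p/2\rfloor\},\quad d=r(p-r),\quad \rho=s/\sqrt r,\quad \alpha=c_0\min\{1,\sqrt{d/n}\},$$

where $c_0\le1$ is a small universal constant. Then $s\le r\le p/2$ and $d\ge rp/2\ge m/6$.

If $r>s$, then $rp\le m\le(\kappa s^2p)^{2/3}$, which implies $\kappa\rho^2\ge\sqrt d$. In all cases $\kappa\rho^2\ge1$ and $\rho\le\sqrt s$.

Let $W(X)$ be the upper-right $r\times(p-r)$ block of $X$. For $z\in\{\pm1\}^{r\times(p-r)}$, set $g(W,z)=\langle z,W\rangle/\rho$ if $r=s$. If $r>s$, set

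$$\begin{aligned}g(W,z)&=\frac{d}{4\kappa\rho^2}+\min_{\|U\|\le\rho}\Big\{\kappa\|W-U\|^2+\frac{\langle z,U\rangle}{\rho}\Big\}\\&=\frac{\langle z,W\rangle}{\rho}+\kappa\Big(\Big\|W-\frac{z}{2\kappa\rho}\Big\|-\rho\Big)_+^2.\end{aligned}$$

The two expressions agree by completing the square. The second shows that $g(\cdot,z)$ is convex and $2\kappa$-smooth. Since $\|z\|/(2\kappa\rho)\le\rho/2$ when $r>s$, in both cases

$$g(W,z)\ge\langle z,W\rangle/\rho,\quad\text{with equality if }\|W\|\le\rho/2.\tag{8}$$

The first expression is concave and 1-Lipschitz in $z\in\mathbb R^d$. When $r=s$, the same is true of $g(W(X),\cdot)$ for $X\in\mathcal B$, because $\|W(X)\|\le\sqrt s=\rho$. By Lemma 9(e), Assumption 3 holds with a universal constant whenever the entries of $z$ are independent.

**A common argument for (a) and (b).** Let $z$ be uniform, put $P_0=\operatorname{diag}(I_s,0)$, and take

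$$f(X,z)=g(W(X),z)+\alpha\Big(\frac{\|W(X)\|^2}{\rho^2}+\frac{\|X-P_0\|^2}{s}\Big).\tag{9}$$

By (8), the unique minimizer of $F$ is $P_0$, and $F(P_0)=0$.

Let $\bar z$ be the sample mean. The variable $n\|\bar z\|^2$ has mean $d$ and second moment at most $3d^2$. By the Paley–Zygmund inequality, it is at least $d/16$ with probability at least $0.29$. Together with Lemma 9(f) and Markov's inequality, this gives an event $\Omega$ of probability at least $1/4$ on which

$$\|\bar z\|\ge\tfrac14\sqrt{d/n},\qquad \|\bar z\|_{\rm op}\le C\sqrt{p/n}.$$

On $\Omega$ we have $\|\bar z\|_*\ge\|\bar z\|^2/\|\bar z\|_{\rm op}\ge c\sqrt r\,\|\bar z\|$. Choose $Q$ with orthonormal rows and $\langle\bar z,Q\rangle=\|\bar z\|_*$, and put $W_\sharp=-sQ/(4r)$. For a universal $\eta\in(0,1/16]$,

$$\|W_\sharp\|=\rho/4,\qquad \langle\bar z,W_\sharp\rangle/\rho\le-4\eta\|\bar z\|.$$

Suppose that, on $\Omega$, a minimizer $Y$ of $F_n+\Phi$ has gap at most $\eta^2\alpha$. By (8) and (9),

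$$\|W(Y)\|\le\eta\rho,\qquad \|Y-P_0\|\le\eta\sqrt s,\qquad F_n(Y)\ge-\eta\|\bar z\|.$$

We will construct $Y'$ with

$$\|W(Y')-W_\sharp\|\le\eta\rho,\qquad \|Y'\|\le2\sqrt s,\qquad \Phi(Y')\le\Phi(Y)+\alpha.\tag{10}$$

Given such a $Y'$, equality holds in (8) at $W(Y')$, so $F_n(Y')\le-3\eta\|\bar z\|+10\alpha$. For $c_0<\eta/22$, it follows that $F_n(Y')<F_n(Y)-\alpha$. This contradicts the optimality of $Y$.

**Part (b).** Let $y_1\ge\dots\ge y_p$ be the eigenvalues of $Y$. The vectors

$$u_j^\pm=(e_j,\mp Q^\top e_j)/\sqrt2,\qquad j\le r,$$

are orthonormal. Every vector orthogonal to all of them vanishes in its first $r$ coordinates.

For a permutation $\pi$ of $\{1,\dots,r\}$, form an orthogonal conjugate of $Y$ with eigenvalue $y_{\pi(j)}$ on $u_j^+$ and $y_{p+1-\pi(j)}$ on $u_j^-$. The average of these conjugates over $\pi$ has upper-right block $-\bar yQ$, where

$$\bar y=\frac1{2r}\sum_{j\le r}(y_j-y_{p+1-j}).$$

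All the summands are nonnegative. By the Hoffman–Wielandt and Cauchy–Schwarz inequalities, the first $s$ of them sum to at least $s-\sqrt{2s}\,\|Y-P_0\|\ge s/2$. Thus $\bar y\ge s/(4r)$.

Mixing this average with $\operatorname{diag}(y_1,\dots,y_p)$ gives a convex combination $Y'$ of conjugates of $Y$ with $W(Y')=W_\sharp$. It satisfies $\|Y'\|\le\|Y\|\le2\sqrt s$, and $\Phi(Y')\le\Phi(Y)$ for every convex spectral $\Phi$. So (10) holds, which proves (b).

**Part (a).** We may assume that, for every deterministic admissible problem, some minimizer of $F+\Phi$ has gap at most $\eta^2\alpha/4$. Otherwise that problem already proves (a).

With $Y$ as above, apply this assumption, for each rank-$s$ orthogonal projection $P$, to

$$F_P(X)=\min_{0\le t\le1}\{\alpha t+\kappa\|X-(1-t)P-tY\|^2\}.$$

This is the Moreau envelope of a convex function, so it is convex and $2\kappa$-smooth. Its minimum is $F_P(P)=0$, and $F_P(Y)\le\alpha$.

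We obtain a point $X_P$ with $\Phi(X_P)\le\Phi(Y)+\alpha$ and $F_P(X_P)\le\eta^2\alpha/4$. Since $\alpha\le\kappa\rho^2$, the point $X_P$ lies within $\eta\rho/2$ of $(1-t)P+tY$ for some $t\le1/2$. Mix $X_P$ with $Y$, giving $X_P$ the weight $1/(2-2t)$. The result lies within $\eta\rho/2$ of $(P+Y)/2$ and has penalty at most $\Phi(Y)+\alpha$.

The matrix

$$X_\sharp=\frac{s}{2r}\begin{pmatrix}I&-Q\\-Q^\top&Q^\top Q\end{pmatrix}$$

is $s/r$ times a rank-$r$ projection, so it is an average of rank-$s$ projections. Averaging the corresponding points gives $Y'$ within $\eta\rho/2$ of $(X_\sharp+Y)/2$, with $\Phi(Y')\le\Phi(Y)+\alpha$. As $W(X_\sharp)=2W_\sharp$ and $\|X_\sharp\|=\rho$, (10) holds. This proves (a).

**Part (c).** Draw $\omega\in\{\pm1\}^{r\times(p-r)}$ uniformly. Given $\omega$, let $z$ have independent entries with mean $\alpha\omega/\sqrt d$. For a small universal $\nu\le1/2$, take

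$$f(X,z)=g(W(X),z)+\frac{\alpha}{2\nu\rho^2}\|W(X)\|^2,\qquad W_\omega=-\frac{\nu\rho}{\sqrt d}\,\omega.$$

By (8), every $X$ with $W(X)=W_\omega$ minimizes $F$, and

$$\operatorname{gap}(X)\ge\frac{\alpha}{2\nu\rho^2}\|W(X)-W_\omega\|^2.\tag{11}$$

One positive semidefinite minimizer is

$$X_\omega=\begin{pmatrix}(W_\omega W_\omega^\top)^{1/2}&W_\omega\\W_\omega^\top&(W_\omega^\top W_\omega)^{1/2}\end{pmatrix}.$$

Its rank is at most $r$, and its trace is $2\|W_\omega\|_*\le2\nu s\le s$. Its operator norm $2\|W_\omega\|_{\rm op}$ has mean at most $C\nu$, by Lemma 9(f). For small $\nu$, therefore, $X_\omega\in\mathcal X$ with probability at least $27/28$.

Given an estimator $\tilde X$, guess $\omega$ by the signs of $-W(\tilde X)$. Guessing one entry is a test between $n$ tosses of coins with means $\pm\alpha/\sqrt d$, and $\alpha/\sqrt d\le c_0/\sqrt n$. For small $c_0$, Pinsker's inequality shows that each guess is wrong with probability at least $3/8$.

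It follows that at least $d/8$ guesses are wrong with probability at least $2/7$. In that case (11) gives a gap of at least $\alpha\nu/16$. Since $2/7-1/28=1/4$, some $\omega$ with $X_\omega\in\mathcal X$ makes this happen with probability at least $1/4$.

For the last assertion, use the construction with $\kappa=1$. Then $m=sp$ and $r=s$, so $X_\omega$ satisfies Assumption 1. ∎

### A.3 Proof of Proposition 3

On $\mathcal B$, the function $F_n-F$ is Lipschitz with constant $\|n^{-1}\sum_iG_i\|+2\kappa\sqrt p$. By Proposition 5 with $V=\mathbb S^p$, this constant is at most $C\kappa\sqrt p$ with probability at least $0.95$.

The matrices of rank at most $k$ in $\mathcal B$ are the products $AA^\top$ with $A\in\mathbb R^{p\times k}$ and $\|A\|_{\rm op}\le1$. They therefore have a $(\kappa n\sqrt p)^{-1}$-net of log-cardinality at most $Ckp\ln(2\kappa n)$. Bernstein's inequality and a union bound give, with probability at least $0.9$,

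$$|F_n(X)-F(X)|\le C(\sqrt{kv}+kv)\quad\text{for all }k\ge1\text{ and }X\in\mathcal B\text{ with }\operatorname{rk}X\le k.$$

The case $k=p$ proves (b).

For (a), put $w=a\lambda^2/2$. Then $a\lambda=\sqrt{w/\kappa}\le1$ when $c$ is small. A minimizer has no eigenvalue in $(0,a\lambda)$, because the objective would be locally strictly concave in that eigenvalue, as $1/a>\kappa$. A minimizer of rank $k$ thus pays penalty $kw$, while $X^*$ pays at most $sw$. Using $sv\le1$, its gap is at most

$$(s-k)w+C\big(\sqrt{(k+s)v}+(k+s)v\big)\le(s-k)w+2C(k+s)\sqrt{v/s}.$$

For $C_1=2C$, the right side equals $2sw=2C_1\sqrt{sv}$. ∎

### A.4 Auxiliary results

**Proposition 5.** Let Assumptions 1′, 2 and 3 hold. If $V\subset\mathbb S^p$ is a subspace, $k\ge\max\{\dim V,sp\}$ and $q\ge2$, then

$$(\mathbb E\|\Pi_VG\|^q)^{1/q}\le Cq\,(p+\kappa\sqrt k)^{1/2}.$$

*Proof.* Put $\tau^{-2}=576p+\kappa\sqrt k$ and $t=24\tau\sqrt p\le1$. Let $N$ be a centered Gaussian element of $V$ with covariance $\tau^2I$. It is $\tau$ times a conditional expectation of a standard Gaussian $p\times p$ matrix. Hence $\mathbb E\|N\|_{\rm op}\le2\tau\sqrt p$, and $\mathbb P(\|N\|_{\rm op}>t)\le1/12$.

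Let $H$, independent of $Z$, have the law of $N$ conditioned on $\|N\|_{\rm op}\le t$. This law is symmetric, and $\mathbb E\|H\|^2\le2\tau^2k$. By the Gaussian fourth moment and the Cauchy–Schwarz inequality,

$$\mathbb E_H\langle G,H\rangle^2\ge\big(1-\sqrt{3/12}\big)\tau^2\|\Pi_VG\|^2=\tfrac12\tau^2\|\Pi_VG\|^2.$$

Write $H=H_+-H_-$ for its decomposition into positive and negative parts. Both points $X_\pm=(1-t)X^*+H_\pm$ belong to $\mathcal B$. Set $\zeta(X)=\xi(X)-\langle G,X\rangle$, so that $\|\nabla\zeta(X)\|\le2\kappa\|X-X^*\|$. Then

$$\langle G,H\rangle=\xi(X_+)-\xi(X_-)-\phi(H),\qquad \phi(H):=\zeta(X_+)-\zeta(X_-).$$

The function $\phi$ is odd, so $\mathbb E_H\phi=0$. The maps $H\mapsto H_\pm$ are 1-Lipschitz, so $\|\nabla\phi(H)\|\le4\kappa(t\sqrt s+\|H\|)$ almost everywhere. Since $t^2s\le576\tau^2k$, Lemma 9(a) gives

$$\mathbb E_H\phi^2\le C\kappa^2\tau^4k\le C.$$

Consequently,

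$$\tau\|\Pi_VG\|\le C+C\big(\mathbb E_H|\xi(X_+)-\xi(X_-)|^2\big)^{1/2}.$$

By Jensen's inequality and Assumption 3, the right side has $L^q$ norm at most $Cq$. ∎

The proof did not use optimality, so the bound holds at every point of $\mathcal X$.

For the rest of this section, assume the hypotheses of Theorem 1. Let $V$ be spanned by the leading $\lceil m\rceil$ eigenvectors of the covariance operator of $G$, or let $V=\mathbb S^p$ if that space has smaller dimension. Put $G^\perp=G-\Pi_VG$, and let $\theta$ be the largest eigenvalue of the covariance of $G^\perp$.

Then $\theta\le m^{-1}\mathbb E\|\Pi_VG\|^2$. Proposition 5, applied to $V$ and to $\mathbb S^p$, and (4) give

$$s^2p\,\theta\le Cm,\qquad s\,(\mathbb E\|G\|^q)^{1/q}\le Cq\,m^{3/4}\quad(q\ge2).\tag{12}$$

For a unit vector $u$, we have $\mathbb E\|G^\perp u\|^2=\sum_j\mathbb E\langle G^\perp,e_ju^\top\rangle^2\le p\theta$. Apply Lemma 9(b), bounding its maximum term by (12) with $q=2\Lambda$. This yields

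$$\mathcal R:=s\,\mathbb E\Big\|\sum_i\sigma_iG_i^\perp\Big\|_{\rm op}\le C\big(\sqrt{mn\Lambda}+\Lambda^2m^{3/4}\big)\le C\sqrt{mn\Lambda}.\tag{13}$$

Fix also an $(s/n)$-net $\mathcal N$ of the ball of radius $2s$ in $V$, with $\ln|\mathcal N|\le Cm\Lambda$.

**Proposition 6.** We have

$$\mathbb E\sup_{X\in\mathcal X}\Big\{\mathbb E_Z\chi(\ell(X))-\frac1n\sum_i\chi(\ell_i(X))\Big\}\le C\Lambda^{3/2}\sqrt{m/n}.$$

*Proof.* Symmetrize, and round $\Pi_V(X-X^*)$ to $\mathcal N$. Then $n$ times the left side is at most $2s\,\mathbb E\|G\|+2\,\mathbb E\max_{A\in\mathcal N}S_A$, where

$$S_A=\sup_{X\in\mathcal X}\sum_i\sigma_i\,\chi\big(\langle G_i,A\rangle+\langle G_i^\perp,X-X^*\rangle\big).$$

Condition on the sample. By contraction and $\|X-X^*\|_*\le2s$, every $A$ satisfies

$$\mathbb E_\sigma S_A\le2s\,\mathbb E_\sigma\Big\|\sum_i\sigma_iG_i^\perp\Big\|_{\rm op}.$$

Changing one sign changes $S_A$ by at most $34b$. The bounded differences inequality therefore gives

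$$\mathbb E_\sigma\max_{A\in\mathcal N}(S_A-\mathbb E_\sigma S_A)\le Cb\sqrt{n\ln|\mathcal N|}.$$

The claim follows from (12) and (13). ∎

**Proposition 7.** We have

$$\mathbb E\sup_{X\in\mathcal X}\sum_i\Big\{(-h_i(X)-b)_+-\tfrac18D_i(X)\Big\}\le C\Lambda\sqrt{mn}.$$

*Proof.* **Cells.** Put $\delta^2=s^2p/\sqrt{mn}$, so that $\kappa\delta^2\le\sqrt m$ by (4). The Gaussian width of $\mathcal X$ is at most $2s\sqrt p$. By Lemma 9(d), at most $\exp(C\sqrt{mn})$ closed balls of radius $\delta$ cover $\mathcal X$.

Intersect each ball with each of the sets

$$\{X\in\mathcal X:\|\Pi_V(X-X^*)-A\|\le s/n\},\qquad A\in\mathcal N.$$

This covers $\mathcal X$ by at most $\exp(C\Lambda\sqrt{mn})$ deterministic compact convex cells. Fix a point $X_{\mathcal C}$ in each nonempty cell $\mathcal C$.

**The linear part within a cell.** Let

$$T=\sup_\Delta\sum_i(|\langle G_i,\Delta\rangle|-1)_+,$$

where $\Delta$ ranges over differences of two points in a common cell. Such a difference satisfies $\|\Delta\|\le2\delta$, $\|\Delta\|_*\le2s$ and $\|\Pi_V\Delta\|\le2s/n$.

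Replacing $G_i$ by $G_i^\perp$ costs at most $2s\,\mathbb E\|G\|$ in expectation. Each resulting summand has mean at most $\theta\delta^2$, because $(|x|-1)_+\le x^2/4$. Symmetrization and contraction, with (12) and (13), give

$$\mathbb ET\le2s\,\mathbb E\|G\|+n\theta\delta^2+4\mathcal R\le C\sqrt{mn\Lambda}.\tag{14}$$

**Compression.** Fix the sample and a point $X$ in a cell $\mathcal C$. Start from $X'=X_{\mathcal C}$. While some index $i$ has $D_i(X')>\frac98D_i(X)+1$, update

$$X'\leftarrow\Pi_{\mathcal C}\Big(X'-\frac1{9\kappa}\nabla D_i(X')\Big).$$

By convexity and Lemma 8, each update reduces $\|X'-X\|^2$ by at least

$$\frac2{9\kappa}\Big(\frac89D_i(X')-D_i(X)\Big)\ge\frac{16}{81\kappa}.$$

The initial squared distance is at most $4\delta^2$, so the procedure stops within $21\sqrt m$ updates.

Let $J$ be the set of indices used. Put $\tilde X_i=X'$, the final point, for $i\notin J$, and $\tilde X_i=X_{\mathcal C}$ for $i\in J$. The stopping rule and Lemma 8 give

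$$D_i(\tilde X_i)\le\tfrac98D_i(X)+1+20\sqrt m\,\mathbf 1_{i\in J}.$$

Also $\ell_i(\tilde X_i)-\ell_i(X)\le1+(|\langle G_i,\tilde X_i-X\rangle|-1)_+$. Since $b=2\Lambda+2$, summation yields

$$\begin{aligned}\sum_i\Big\{(-h_i(X)-b)_+-\tfrac18D_i(X)\Big\}\le{}&420m+2T+\sum_{i\notin J}(-h_i(X')-2\Lambda)_+\\&+\sum_{i=1}^n(-h_i(X_{\mathcal C})-2\Lambda)_+.\end{aligned}\tag{15}$$

**Counting.** Call a *code* $\gamma$ a cell together with a sequence of at most $21\sqrt m$ indices. There are at most $\exp(C\Lambda\sqrt{mn})$ codes. Performing the listed updates produces a point $X_\gamma$ that depends only on the samples whose indices occur in the code. Denote this index set by $J_\gamma$.

Each of the last two sums in (15) has the form

$$M_\gamma=\sum_{i\notin J_\gamma}(-h_i(X_\gamma)-2\Lambda)_+,$$

the second with an empty sequence. For a fixed code, condition on the samples indexed by $J_\gamma$. Independence and (3) give

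$$\mathbb Ee^{M_\gamma/2}\le(1+2e^{-\Lambda})^n\le e.$$

Therefore $\mathbb E\max_\gamma M_\gamma\le C\Lambda\sqrt{mn}$. Together with (14) and (15), this proves the proposition. ∎

### A.5 Useful Lemmata

**Lemma 8.** If $D\ge0$ is $\kappa$-smooth on $\mathbb S^p$, then for all $X,X'$,

$$\|\nabla D(X)\|^2\le2\kappa D(X),\qquad |D(X')-D(X)|\le\tfrac18D(X)+5\kappa\|X'-X\|^2.$$

*Proof.* The first inequality follows from

$$0\le D(X-\nabla D(X)/\kappa)\le D(X)-\|\nabla D(X)\|^2/(2\kappa).$$

With $u=\|X'-X\|$, it gives $|D(X')-D(X)|\le\sqrt{2\kappa D(X)}\,u+\kappa u^2/2$. The first term on the right is at most $D(X)/8+4\kappa u^2$. ∎

**Lemma 9 (known results).**

(a) *Poincaré inequality* [4]. If $H$ is $N(0,\tau^2I)$ conditioned on a convex set of positive measure, then $\operatorname{Var}\phi(H)\le\tau^2\,\mathbb E\|\nabla\phi(H)\|^2$ for every Lipschitz function $\phi$ on that set.

(b) *Matrix sums* [16]. Independent centered symmetric $p\times p$ matrices $A_i$ satisfy

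$$\mathbb E\Big\|\sum_iA_i\Big\|_{\rm op}\le C\Big(\ln(2p)\,\Big\|\sum_i\mathbb EA_i^2\Big\|_{\rm op}\Big)^{1/2}+C\ln(2p)\Big(\mathbb E\max_i\|A_i\|_{\rm op}^2\Big)^{1/2}.$$

(c) *Symmetrization and contraction* [3, 8]. For a class of integrable functions $u$,

$$\mathbb E\sup_u\sum_i\big(u(Z_i)-\mathbb Eu(Z)\big)\le2\,\mathbb E\sup_u\sum_i\sigma_iu(Z_i).$$

For a bounded set $T\subset\mathbb R^n$ and 1-Lipschitz functions $\phi_i$,

$$\mathbb E\sup_{t\in T}\sum_i\sigma_i\phi_i(t_i)\le\mathbb E\sup_{t\in T}\sum_i\sigma_it_i.$$

(d) *Sudakov's inequality* [17]. Let $T$ be a bounded Euclidean set with Gaussian width $w=\mathbb E\sup_{x\in T}\langle N,x\rangle$, where $N$ is standard Gaussian. Then at most $\exp(Cw^2/\delta^2)$ balls of radius $\delta$ are needed to cover $T$.

(e) *Talagrand's inequality* [3, 17]. If $\phi$ is convex or concave and 1-Lipschitz, and $z$ has independent entries in $[-1,1]$, then $\mathbb P(|\phi(z)-\mathbb E\phi(z)|>t)\le Ce^{-ct^2}$.

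(f) *Random matrices* [17]. A matrix with at most $p$ rows and columns, whose entries are independent, centered and of sub-Gaussian norm $O(1)$, has expected operator norm at most $C\sqrt p$. For standard Gaussian entries, $C=2$ suffices.
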